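# FLAT CONDITIONAL QUANTILES IN FUNCTIONAL DATA: MINIMAX UNIFORM RATES BEYOND THE $j$-TH ROOT

Claude

*Autonomous unpublished manuscript*

We study the uniform estimation of a conditional quantile at which the first $j-1$ derivatives of the conditional distribution function vanish. The covariate lies in a semi-metric space, its small ball probabilities are comparable on the set of estimation, and the distribution function is Hölder in the covariate with exponent at most one. The standard bound in this setting is the $j$-th root of the rate for the distribution function. We determine the minimax rate; the lower bound needs a richness condition on the design. For polynomial small ball probabilities and $j>1$, the minimax rate is polynomially faster than the $j$-th root. For analytic distribution functions, the root is replaced by a logarithmic factor. One estimator attains the rate without knowing the integer $j$, the smoothness or the design. We also obtain the rate for every real order $j>1$, with a transition at $j=2$, by a non-adaptive estimator. The gain requires exact flatness: under a margin condition alone, the $j$-th root is optimal.

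*Keywords:* functional data, conditional quantile, vanishing density, minimax rate, adaptive estimation, small ball probability

*Classification:* 62G08, 62G20, 62C20

## 1. INTRODUCTION

Estimating a conditional quantile by inverting a local estimator of the conditional distribution function goes back to Stone [19]. For a covariate in a semi-metric space, the kernel method is developed in Ferraty et al. [5] and Ferraty and Vieu [6]. The distribution function itself is well studied: see [4] for uniform rates, [3] for local linear estimation, [2] for minimax rates and [1] for recent work on bias reduction.

The inversion is delicate when the conditional density vanishes at the quantile. The functional literature then assumes that the first $j-1$ derivatives of the distribution function vanish there and that the $j$-th does not [5, 6]. If the distribution function is estimated with error $\Delta_n$, a Taylor expansion bounds the error of the quantile by $\Delta_n^{1/j}$. The same exponent governs the sample quantile (Smirnov [17]) and $L_1$ regression (Knight [14]). Steinwart and Christmann [18] use related conditions for the pinball loss.

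Hebchi and Chouaf [11] impose this flatness uniformly in the covariate, as their hypothesis (H9). Their Corollary 5.1 displays for the quantile the rate of the distribution function, with no root. The last step of its proof, however, bounds only the $j$-th power of the error. Which of the two rates is the true difficulty of the problem?

In general, neither is. Suppose that the set of estimation has positive probability and that balls centred in it have probability of order $h^\nu$. Let the distribution function be $b$-Hölder in the covariate, $b\le1$, and let its $j$-th derivative in the response have smoothness $s\ge0$. Put $q=\nu/b$. For odd $j\ge3$ we prove that the minimax uniform rate is

$$\Big(\frac{\ln n}{n}\Big)^{\frac{s+1}{2s+j+(s+j)q}},\qquad\text{whereas}\qquad \Delta_n^{1/j}=\Big(\frac{\ln n}{n}\Big)^{\frac1{j(2+q)}} .$$

The first rate is faster even for $s=0$. The reason is that a flat quantile is a *simple* zero of the derivative of order $j-1$. This derivative can be estimated with small variance there, because few responses fall near the quantile. Our results also cover Gaussian-type small ball probabilities, and they need no entropy hypothesis.

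To our knowledge, neither a lower bound nor a rate better than the $j$-th root was known under this flatness hypothesis. The closest ideas come from other problems. The location of a zero of a parametric density is studied by Ibragimov and Has'minskii [12]. The transition at $j=2$ is familiar from endpoint estimation (Woodroofe [21], Hall [8]), and support curves with vanishing density are treated in [9, 10]. In the latter works regularity is imposed on the curve. Here the quantile only inherits it from the distribution function. Patschkowski and Rohde [16] exploit the small variance in regions of low density. Our selection rule is of the type introduced in [7, 13].

Section 2 defines the estimator and Section 3 lists the assumptions. The main results are in Section 4 and explicit rates are in Section 5. All proofs are in the Appendix.

## 2. THE MODEL

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. The space $\mathcal F$ carries a measurable semi-metric $d$, which satisfies the triangle inequality. Let $F^x$ be the distribution function of $Y$ given $X=x$. We fix $\theta\in(0,1)$ and estimate
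$$t(x)=\inf\{y:F^x(y)\ge\theta\}$$
uniformly on a set $S_{\mathcal F}\subset\mathcal F$. We write $\ell=\ln n$. The estimator uses a constant $w>0$ and an even Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$.

**Neighbourhoods.** Let $z(x)$ be the sample curve nearest to $x$. Let $N_k$ be the set of indices of the $k$ sample curves nearest to $z(x)$, ties being broken by index. Put $R_k=\max_{i\in N_k}d(X_i,x)$. Denote by $\hat P_k$ the empirical law of $(Y_i)_{i\in N_k}$ and by $\bar P_k$ the average of their conditional laws. Their distribution functions are $\hat F_k$ and $\bar F_k$. As $x$ and $k$ vary, at most $n^2$ sets $N_k$ occur.

**Order of flatness.** Put $k_0=\lceil\sqrt n\rceil$ and
$$\eta=\frac1{\ln(e+\min\{n,1/R_{k_0}\})},\qquad y_\pm=\inf\{y:\hat F_{k_0}(y)\ge\theta\pm\eta\}.$$
Let $\hat\jmath$ be the odd positive integer nearest to $\ln\eta/\ln(y_+-y_-)$. If these quantities are undefined, set $\hat t(x)=0$. In the rest of this section, $j$ stands for $\hat\jmath$.

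**The derivative of order $j-1$.** For an integer $m\ge1$, put $y_{v,m}=y+w\sin(v/m)$. For a bounded function $G$, define
$$\Lambda_m(G;y)=m^{j-1}\int_{\mathbb R}K^{(j-1)}(v)\,G(y_{v,m})\,dv,\qquad \hat T_{k,m}(y)=\Lambda_m(\hat F_k-\theta;y).$$
The sine allows a kernel of infinite order while using $G$ only on $[y-w,y+w]$.

Let $J_{v,m}$ be the interval with endpoints $y$ and $y_{v,m}$, open on the left and closed on the right. If $j=1$, take instead $J_{v,m}=(-\infty,y_{v,m}]$. With the absolute constant $C_0$ of Lemma 4.2, put
$$V_{k,m}=C_0\max_{m'\le m}\,(m')^{j-1}\int|K^{(j-1)}(v)|\Big\{\sqrt{\hat P_k(J_{v,m'})\,\ell/k}+\ell/k\Big\}dv .$$

**Selection.** For $\pi=(k,m)$ and $\pi'=(k',m')$ in $\{1,\dots,n\}^2$, let $\pi\circ\pi'=(\max(k,k'),\min(m,m'))$ and
$$A_\pi=\max_{\pi'}\big(|\hat T_{\pi\circ\pi'}-\hat T_{\pi'}|-V_{\pi\circ\pi'}-V_{\pi'}\big)_+ .$$
At each $y$, let $\hat\pi$ minimize $A_\pi+V_\pi$, and put $\tilde T(y)=\hat T_{\hat\pi}(y)$. Our estimator is
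$$\hat t(x)=\min\{y\in[y_-,y_+]\cap n^{-1}\mathbb Z:\ \tilde T(y)\ge0\},\tag{1}$$
with $\hat t(x)=y_+$ if this set is empty.

## 3. ASSUMPTIONS

Fix $0<b\le1$, $L\ge2$, $c_0>0$, $0<\rho\le w$, and a compact interval $S_{\mathbb R}$ of length greater than $4w$. Throughout, $[t(x)-2w,t(x)+2w]\subset S_{\mathbb R}$ for every $x$.

For $0\le s<\infty$, a function belongs to $\Sigma(s)$ if its derivatives of orders $0,\dots,\lfloor s\rfloor$ are continuous and bounded by $L$. When $s$ is not an integer, the last one must also be $(s-\lfloor s\rfloor)$-Hölder with constant $L$.

**(H1)** There is a continuous nondecreasing $\phi:(0,1]\to(0,1]$ such that, for $x\in S_{\mathcal F}$ and $0<h\le1$,
$$C_1\phi(h)\le\mathbb P(d(X,x)\le h)\le C_2\phi(h).$$

**(H2)** $|F^{x}(y)-F^{x'}(y)|\le L\,d(x,x')^b$ for all $x,x'\in\mathcal F$ and $y\in\mathbb R$.

**(H3)** The integer $j\ge1$ is odd, $s\in[0,\infty]$, and the following hold.

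- (a) If $s<\infty$, every $F^x$ has $j$ derivatives bounded by $L$ on $S_{\mathbb R}$, and $F^{x(j)}\in\Sigma(s)$ there. If $s=\infty$, every $F^x$ extends from $S_{\mathbb R}$ to a holomorphic function bounded by $L$ on the complex $\rho$-neighbourhood of $S_{\mathbb R}$.
- (b) For $x\in S_{\mathcal F}$, we have $F^{x(l)}(t(x))=0$ for $1\le l<j$, and $F^{x(j)}\ge c_0$ on $[t(x)-\rho,t(x)+\rho]$.

**(H4)** (Alternative to (H3).) The number $j>1$ is real and $0\le s<\infty$. Every $F^x$ has on $[t(x)-\rho,t(x)+\rho]$ the density $|y-t(x)|^{j-1}g^x(y)$, where $g^x\ge c_0$ and $g^x\in\Sigma(s)$.

**(H5)** (For lower bounds only.) $\phi(h)\le Ch^\gamma$ for some $\gamma>0$, and $S_{\mathcal F}\neq\emptyset$. Moreover, either

- (a) $\mathbb P(X\in S_{\mathcal F})>0$, or
- (b) for some $\kappa>1$, $\ \phi(h/\kappa)\ln(1/\phi(h))\le C\phi(h)$ for small $h$.

Conditions (H1) and (H2) correspond to those of [11]. Condition (H3) is a quantitative form of their (H9), with $s=0$ meaning no additional smoothness. An even $j$ is impossible, since $F^x$ is monotone. The case $j=1$ is that of a regular quantile.

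For $0<\varepsilon\le1$, put $\delta(\varepsilon)=1$ if $j=1$. If $j>1$, put
$$\delta(\varepsilon)=\varepsilon^{1/(s+1)}\quad(s<\infty),\qquad \delta(\varepsilon)=1/\ln(e/\varepsilon)\quad(s=\infty).$$
Then $\delta$ is nondecreasing and $\varepsilon\le\delta(\varepsilon)\le1$. Define $h(\varepsilon)^b=\varepsilon\,\delta(\varepsilon)^{j-1}$ and
$$I(\varepsilon)=\begin{cases}\varepsilon^j,&1<j<2,\ \text{ or } j=2,\ s=0,\\ \varepsilon^2\ln(e/\varepsilon),& j=2,\ s>0,\\ \varepsilon^2\delta(\varepsilon)^{j-2},& j>2\ \text{ or } j=1.\end{cases}$$
The function $I(\varepsilon)/\varepsilon$ is nondecreasing, and $h(\varepsilon)^{2b}\le I(\varepsilon)\le\varepsilon$. For large $n$, our rate $\varepsilon_n$ is the unique solution of
$$n\,\phi(h(\varepsilon_n))\,I(\varepsilon_n)=\ln n.\tag{2}$$
It tends to zero. We write $\delta_n=\delta(\varepsilon_n)$, $h_n=h(\varepsilon_n)$ and $k_n=\lceil C_1n\phi(h_n)/2\rceil$.

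The solution for $j=1$ is denoted by $\Delta_n$, so that $n\phi(\Delta_n^{1/b})\Delta_n^2=\ln n$. This is the usual uniform rate for $F^x$.

The positive constants $c,C$, and the meaning of "large $n$", depend only on $\theta$, $K$ and the quantities in the hypotheses. Probabilities of suprema are outer probabilities if necessary.

## 4. ASYMPTOTIC RESULTS

**Theorem 4.1.** Under (H1), (H2) and (H3), the estimator (1) satisfies, for large $n$,
$$\mathbb P\Big(\sup_{x\in S_{\mathcal F}}|\hat t(x)-t(x)|>C\varepsilon_n\Big)\le Cn^{-2}.\tag{3}$$
In particular, $\sup_{x\in S_{\mathcal F}}|\hat t(x)-t(x)|=O_{a.co.}(\varepsilon_n)$.

The estimator does not use $j$, $s$, $b$, $L$, $c_0$, $\rho$ or $\phi$. The target of $\tilde T(y)$ is
$$T^x(y)=\frac{d^{j-1}}{dv^{j-1}}\big[F^x(y+w\sin v)-\theta\big]\Big|_{v=0}.$$
The proof rests on the decomposition
$$\hat T_{k,m}(y)-T^x(y)=\Lambda_m(\hat F_k-\bar F_k;y)+\Lambda_m(\bar F_k-F^x;y)+\{\Lambda_m(F^x-\theta;y)-T^x(y)\}\tag{4}$$
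and on four lemmas.

**Lemma 4.2.** (i) There is an absolute constant $C_0$ such that, with probability at least $1-Cn^{-2}$, for all $x$, all $k$ and all intervals $J$,
$$|\hat P_k(J)-\bar P_k(J)|\le C_0\Big\{\sqrt{\min(\hat P_k(J),\bar P_k(J))\,\ell/k}+\ell/k\Big\}.$$

(ii) Assume (H1), and let $h\le1$ depend on $n$ with $n\phi(h)/\ell\to\infty$. For large $n$, with probability at least $1-n^{-2}$, we have $R_k\le9h$ for all $x\in S_{\mathcal F}$ and $k\le\lceil C_1n\phi(h)/2\rceil$.

Choose $h_n^0\to0$ with $C_1n\phi(h_n^0)\ge2\sqrt n$. Let $\Omega_n$ be the event on which (i) holds and (ii) holds for $h_n$, $h_n^0$ and $\Delta_n^{1/b}$. Then $\mathbb P(\Omega_n^c)\le Cn^{-2}$.

**Lemma 4.3.** Assume (H1)–(H3). On $\Omega_n$, for large $n$ and all $x\in S_{\mathcal F}$, we have $\hat\jmath=j$ and $y_-<t(x)<y_+$. Moreover, $y_+-y_-\to0$ uniformly.

**Lemma 4.4.** Assume (H3).

(i) There is $c_*>0$ such that $T^x(y)/(y-t(x))\ge2c_*$ for $x\in S_{\mathcal F}$ and $0<|y-t(x)|\le c$.

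(ii) If $[y-w,y+w]\subset S_{\mathbb R}$, then for every $x\in\mathcal F$,
$$|\Lambda_m(F^x-\theta;y)-T^x(y)|\le B(m):=\begin{cases}Cm^{-(s+1)},&s<\infty,\\ Ce^{-cm},&s=\infty.\end{cases}$$

**Lemma 4.5.** Assume (H2) and (H3), and let $[y-w,y+w]\subset S_{\mathbb R}$. If the event of Lemma 4.2(i) holds and $\hat\jmath=j$, then for all $k,m\le n$,
$$|\tilde T(y)-T^x(y)|\le13E_{k,m}+7V_{k,m},\qquad E_{k,m}=L\|K^{(j-1)}\|_1m^{j-1}R_k^b+B(m).$$

The next theorem treats zeros of real order. The one after it shows that both upper bounds are sharp.

**Theorem 4.6.** Under (H1), (H2) and (H4), some estimator satisfies (3). It may depend on $\phi$ and on the constants in the hypotheses.

**Theorem 4.7.** Fix any law of $X$ satisfying (H1) and (H5). Let $c_0$ be small enough in terms of $\theta,j,s,L,\rho$ and $S_{\mathbb R}$. Then, for large $n$,
$$\inf_{\tilde t}\ \sup_F\ \mathbb P_F\Big(\sup_{x\in S_{\mathcal F}}|\tilde t(x)-t(x)|\ge c\,\varepsilon_n\Big)\ge\frac14.\tag{5}$$
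The infimum is over all estimators. The supremum is over the models satisfying (H2) and (H3), or over those satisfying (H2) and (H4).

The classical Taylor argument uses (H3b) only through the margin condition
$$|F^x(y)-\theta|\ge c_0'\,|y-t(x)|^j\qquad(x\in S_{\mathcal F},\ |y-t(x)|\le\rho).\tag{6}$$
Under this weaker hypothesis the classical bound cannot be improved. The two guarantees can nevertheless be had together.

**Theorem 4.8.** Let $j$ be odd, and consider the models satisfying (H2), (H3a) and (6).

(i) Under (H1) and (H5), for $c_0'$ small enough, (5) holds over these models with $\Delta_n^{1/j}$ in place of $\varepsilon_n$. This is so even for $s=\infty$.

(ii) Under (H1), if $b$ and $L$ are known, one estimator satisfies (3) with $\Delta_n^{1/j}$ for all these models, and with $\varepsilon_n$ for those that satisfy (H3b).

## 5. APPLICATION: EXPLICIT RATES

We first compare $\varepsilon_n$ with $\Delta_n$ for an arbitrary small ball function.

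**Corollary 5.1.** Let $j\ge3$ be odd. Then $\varepsilon_n/\Delta_n\to\infty$ and, for large $n$,
$$\varepsilon_n\le\Delta_n^{(s+1)/(s+j)}\quad(s<\infty),\qquad \varepsilon_n\le\Delta_n\ln^{j-1}(e/\Delta_n)\quad(s=\infty).$$

Thus, under the conditions of Theorem 4.7, no estimator attains the root-free rate $\Delta_n$ when $j\ge3$. For analytic models it is attained up to a logarithmic factor.

**Corollary 5.2.** Let $\phi(h)=h^\nu$ and $q=\nu/b$, so that $\Delta_n=(\ell/n)^{1/(2+q)}$. Then
$$\varepsilon_n\asymp\begin{cases}(\ell/n)^{\frac{s+1}{j(s+1)+(s+j)q}},&1<j<2,\ \text{ or } j=2,\ s=0,\\[3pt] n^{-\frac{s+1}{2(s+1)+(s+2)q}},&j=2,\ s>0,\\[3pt] (\ell/n)^{\frac{s+1}{2s+j+(s+j)q}},&j>2,\ s<\infty,\\[3pt] \Delta_n\,\ell^{\frac{j-2+(j-1)q}{2+q}},&j\ge3\text{ odd},\ s=\infty.\end{cases}$$
In each case $\varepsilon_n$ is polynomially smaller than $\Delta_n^{1/j}$.

For example, take a two-parameter family of curves, as in the simulations of [11], with $\nu=2$, $b=1$ and $j=3$. The classical exponent is $1/12$. The minimax exponent is $1/9$ for $s=0$, $3/17$ for $s=2$, and $1/4$ for analytic models.

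For $s=0$ and $1<j<(2+q)/(1+q)$, we even have $\varepsilon_n=o(\Delta_n)$. The zero of the density then makes the quantile easier to estimate than a regular one.

**Corollary 5.3.** Let $\ln(1/\phi(h))\asymp h^{-\alpha}$ as $h\to0$, with $\alpha>0$. Then (H5) holds for every nonempty $S_{\mathcal F}$, and
$$\varepsilon_n\asymp(\ln n)^{-\frac{b(s+1)}{\alpha(s+j)}}\quad(s<\infty),\qquad \varepsilon_n\asymp(\ln n)^{-b/\alpha}(\ln\ln n)^{j-1}\quad(s=\infty).$$

This applies with $\alpha=2$ to Brownian motion in the supremum norm, when $S_{\mathcal F}$ is a ball of the Cameron–Martin space. Condition (H1) then follows from the Anderson and Cameron–Martin inequalities [15]. For such designs and $j>1$, the $j$-th root is sharp exactly when $s=0$.

The upper bounds also allow $\phi\equiv1$, that is, no covariate. For odd $j\ge3$ and $s<\infty$ they give the rate $(\ell/n)^{(s+1)/(2s+j)}$, whereas the sample quantile has rate $n^{-1/(2j)}$ [17].

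## 6. APPENDIX

We write $t=t(x)$ when no confusion is possible.

**Proof of Lemma 4.2.** (i) Condition on $X_1,\dots,X_n$ and fix one of the sets $N_k$. The quantiles of $\bar P_k$ at levels $i/n$, together with the open gaps they leave, partition $\mathbb R$. Each gap has mass at most $1/n$. There are $O(n^2)$ unions of consecutive pieces, and every interval lies between two of them, possibly empty, whose masses differ by at most $2/n$.

For such a union $J$, the variable $k\hat P_k(J)$ is a sum of independent indicators, with variance at most $k\bar P_k(J)$. Bernstein's inequality gives
$$|\hat P_k(J)-\bar P_k(J)|\le C\big\{\sqrt{\bar P_k(J)\ell/k}+\ell/k\big\}$$
except with probability $2n^{-6}$. A union bound over $J$ and $N_k$, followed by bracketing, extends this to all intervals. The inequality implies
$$\bar P_k(J)\le2\hat P_k(J)+C\ell/k,\qquad \hat P_k(J)\le2\bar P_k(J)+C\ell/k,\tag{7}$$
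and (i) follows.

(ii) Take a maximal subset of $S_{\mathcal F}$ with mutual distances greater than $2h$. The balls of radius $h$ around its points are disjoint, so there are at most $1/(C_1\phi(h))\le n$ of them. By Chernoff's bound, all of them contain at least $C_1n\phi(h)/2$ sample curves, except with probability $ne^{-C_1n\phi(h)/8}\le n^{-2}$.

Every $x\in S_{\mathcal F}$ then has at least $k$ sample curves within distance $3h$. Hence $d(z(x),x)\le3h$, and the curves indexed by $N_k$ lie within $6h$ of $z(x)$. □

**Proof of Lemma 4.3.** By (H3) and Taylor's formula,
$$|F^x(y)-\theta|\le C|y-t|^j\ \text{ on }S_{\mathbb R},\qquad |F^x(y)-\theta|\ge c|y-t|^j\ \text{ for }|y-t|\le\rho.\tag{8}$$
On $\Omega_n$ we have $R_{k_0}\le9h_n^0$, so $\eta\to0$ uniformly. Also,
$$\|\hat F_{k_0}-F^x\|_\infty\le LR_{k_0}^b+C\sqrt{\ell/k_0}=o(\eta)$$
uniformly, because $1/\eta$ is at most both $\ln(e+n)$ and $\ln(e+1/R_{k_0})$. By (8), $y_+-t$ and $t-y_-$ are therefore positive and of order $\eta^{1/j}$. So $\ln\eta/\ln(y_+-y_-)\to j$ uniformly. □

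**Proof of Lemma 4.4.** (i) The case $j=1$ is immediate. For $j\ge3$, the chain rule gives
$$T^x(y)=w^{j-1}F^{x(j-1)}(y)+\sum_{l=1}^{j-2}c_lF^{x(l)}(y),$$
with coefficients depending only on $j$ and $w$. By (H3), $F^{x(j-1)}(y)/(y-t)\ge c_0$ near $t$, while each term of the sum is $O(|y-t|^2)$.

(ii) Put $G(v)=F^x(y+w\sin v)-\theta$. Since $j-1$ is even, integration by parts gives
$$\Lambda_m(F^x-\theta;y)=\int K(v)\,G^{(j-1)}(v/m)\,dv .$$
For $s<\infty$, the function $G^{(j-1)}$ differs from a Taylor polynomial at $0$ by at most $C|v|^{s+1}$ on $\mathbb R$. The kernel has integral one and all its higher moments vanish, which gives the bound.

For $s=\infty$, $G$ is periodic, holomorphic and bounded in a fixed strip. Its Fourier coefficient of order $i$ is therefore $O(e^{-c|i|})$. Frequencies $|i|\le m$ are reproduced exactly, and the others contribute at most $C\sum_{|i|>m}|i|^{j-1}e^{-c|i|}\le Ce^{-c'm}$. □

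**Proof of Lemma 4.5.** Put $\bar T_{k,m}=\Lambda_m(\bar F_k-\theta;y)$. For $j\ge3$ we have $\int K^{(j-1)}=0$, so we may subtract $(\hat F_k-\bar F_k)(y)$ inside the first term of (4). In all cases, Lemma 4.2(i) then gives $|\hat T_\pi-\bar T_\pi|\le V_\pi$ for every $\pi$. The other two terms of (4) add up to at most $E_\pi$.

Fix $\pi=(k,m)$ and $\pi'=(k',m')$, and put $m''=\min(m,m')$. Then
$$\bar T_{\pi\circ\pi'}-\bar T_{\pi'}=(\bar T_{\max(k,k'),m''}-\bar T_{k',m''})+(\bar T_{k',m''}-\bar T_{k',m'}).$$
The first bracket vanishes if $k'\ge k$. Otherwise it is at most $2L\|K^{(j-1)}\|_1m^{j-1}R_k^b$ in modulus, by (H2). The second vanishes if $m'\le m$. Otherwise it is at most $2B(m)$ in modulus, by Lemma 4.4(ii) applied at each $X_i$. Hence $A_\pi\le2E_\pi$.

Next, $V_{k,m}$ is nondecreasing in $m$, and $\pi\circ\pi'$ shares its first coordinate with $\pi$ or with $\pi'$. Thus $V_{\pi\circ\pi'}\le\max(V_\pi,V_{\pi'})$. Comparing $\hat T_{\hat\pi}$ and $\hat T_\pi$ with $\hat T_{\pi\circ\hat\pi}$, we obtain
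$$|\hat T_{\hat\pi}-\hat T_\pi|\le A_\pi+A_{\hat\pi}+3V_\pi+3V_{\hat\pi}\le6(A_\pi+V_\pi).$$
Adding $|\hat T_\pi-T^x(y)|\le E_\pi+V_\pi$ completes the proof. □

**Proof of Theorem 4.1.** We work on $\Omega_n$. Let $x\in S_{\mathcal F}$ and $y\in[y_-,y_+]$, and suppose that $r=|y-t|\ge\varepsilon_n$. By Lemma 4.3, $r$ is uniformly small, so Lemmas 4.4 and 4.5 apply. Take $k=k_n$. Then
$$R_k\le9h_n,\qquad \ell/k\le CI(\varepsilon_n).\tag{9}$$
We claim that
$$|\tilde T(y)-T^x(y)|\le c_*r+C\varepsilon_n.\tag{10}$$
For $j=1$, take $m=n$. Then $E_{k,m}\le C(h_n^b+1/n)$ and $V_{k,m}\le C\sqrt{\ell/k}$, and both are $O(\varepsilon_n)$.

For $j\ge3$, take $m=\lceil M_0/\delta(r)\rceil$. A sufficiently large constant $M_0\ge1$ gives $13B(m)\le c_*r$, whether $s$ is finite or infinite. We have $m\le2M_0/\delta_n$. This is at most $n$ for large $n$, because $\delta_n^j\ge I(\varepsilon_n)\ge\ell/n$. Moreover,
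$$m^{j-1}R_k^b\le C\delta_n^{1-j}h_n^b=C\varepsilon_n .$$

Let $m'\le m$. Then $r\le\delta(r)\le C/m'$ and $h_n^b\le\delta_n^j\le C(m')^{-j}$. By (8) and (H2),
$$\bar P_k(J_{v,m'})\le C(r+|v|/m')^j+2LR_k^b\le C(1+|v|)^j(m')^{-j}.$$
This is where the low density near the quantile is used. With (7), (9) and $I(\varepsilon_n)=\varepsilon_n^2\delta_n^{j-2}$, it gives
$$V_{k,m}\le C\big(m^{j/2-1}\sqrt{\ell/k}+m^{j-1}\ell/k\big)\le C(\varepsilon_n+\varepsilon_n^2/\delta_n)\le C\varepsilon_n .$$
Lemma 4.5 now yields (10).

By (10) and Lemma 4.4(i), there is a constant $M$ such that $\tilde T(y)$ has the strict sign of $y-t$ whenever $y\in[y_-,y_+]$ and $|y-t|\ge M\varepsilon_n$. Since $t\in[y_-,y_+]$, definition (1) gives $|\hat t(x)-t|\le M\varepsilon_n+1/n\le C\varepsilon_n$. □

**Proof of Theorem 4.6.** Take $k=k_n$, so that (9) holds on $\Omega_n$. Let $r_0\le\rho/4$ be a small constant. Let $\tau_0$ be the $\theta$-quantile of $\hat F_{k_0}$, rounded to the grid $(r_0/2)\mathbb Z$. As in Lemma 4.3, $|\tau_0-t|\le r_0$ on $\Omega_n$ for large $n$.

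*The case $s=0$.* Here $h_n^b=I(\varepsilon_n)=\varepsilon_n^j$. Choose $y\in[\tau_0-r_0,\tau_0+r_0]$ minimizing $\hat P_k([y-\varepsilon_n,y+\varepsilon_n])$. By (H2), (7) and (9), this empirical mass is at most $C\varepsilon_n^j$ at the point $t$. For the same reasons, the window around the minimizer has $F^x$-mass at most $C\varepsilon_n^j$. That mass is at least $c_0\varepsilon_n|y-t|^{j-1}$, so $|y-t|\le C\varepsilon_n$.

*The case $s>0$.* Choose a smooth $\chi$ supported in $(1/2,1)$ such that
$$\int\chi(v)v^{j-1+i}dv=0\quad(0\le i\le\lfloor s\rfloor),\qquad (j-1)\int\chi(v)v^{j-2}dv=-1 .$$
This is possible because distinct powers are linearly independent. Put
$$Z_u(x',\tau)=\int u^{-1}\chi\big((y-\tau)/u\big)\,dF^{x'}(y),\qquad \xi=t(x')-\tau .$$
For small $u$ and $|\xi|\le u/4$, expansion of the power and of $g^{x'}$ gives
$$\begin{aligned}Z_u(x',\tau)&=u^{j-1}\int\chi(v)(v-\xi/u)^{j-1}g^{x'}(\tau+uv)\,dv\\&=u^{j-2}\big\{\xi\,g^{x'}(\tau)+O(u^{s+1}+|\xi|u^{\min(s,1)}+\xi^2/u)\big\}.\end{aligned}$$
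We can therefore fix $\Gamma\ge8$, and then $r_0$, so that
$$|u^{2-j}Z_u(x',\tau)-\xi\,g^{x'}(\tau)|\le c_0r/100\tag{11}$$
whenever $r\le r_0$, $|\xi|\le2r$ and $\Gamma r\le u\le\delta(r)/\Gamma$. Let $U(r)$ be the set of powers of $2$ in this range of $u$, and put $W(r)=\sum_{u\in U(r)}u^{j-2}$. For $r_0$ small enough, $U(r)$ is nonempty and $r^2W(r)\asymp I(r)$.

We first show that, for $i\in N_k$,
$$|t(X_i)-t(x)|\le C\varepsilon_n.\tag{12}$$
Call the left side $r$ and suppose $r>0$. By (H2) and (H4), $r\le r_0$ for large $n$. Apply (11) at $X_i$ and at $x$, with $\tau=t(x)$ and $u=\delta(r)/\Gamma$. This gives
$$|Z_u(X_i,\tau)-Z_u(x,\tau)|\ge c_0ru^{j-2}/2 .$$
By integration by parts and (H2), the left side is at most $Ch_n^b/u$. Hence $r\delta(r)^{j-1}\le C\varepsilon_n\delta_n^{j-1}$, which proves (12).

Now start from $(\tau,r)=(\tau_0,r_0)$. While $r\ge M\varepsilon_n$, compute
$$\hat Z=\frac1k\sum_{i\in N_k}\sum_{u\in U(r)}u^{-1}\chi\big((Y_i-\tau)/u\big).$$
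Replace $\tau$ by $\tau+3r/8$ if $\hat Z\ge0$, and by $\tau-3r/8$ otherwise. Then replace $r$ by $5r/8$. The estimator is the final value of $\tau$. It suffices to show that each step preserves the inequality $|t-\tau|\le r$.

If $|t-\tau|<r/4$, both moves preserve it. Otherwise, for $M$ large, (12) shows that all the numbers $t(X_i)-\tau$ have the sign of $t-\tau$ and modulus in $[r/8,2r]$. This last property depends only on the covariates, $N_k$ and $(\tau,r)$. By (11), the conditional mean of $\hat Z$ then has that sign and modulus at least $c_0rW(r)/10$.

The functions $\chi((\cdot-\tau)/u)$, $u\in U(r)$, have disjoint supports. Each summand over $i$ is thus bounded by $C/r$ and has conditional second moment at most $CW(r)$. By Bernstein's inequality, the conditional probability of a wrong sign is at most
$$\exp(-ck\,r^2W(r))\le\exp(-c'kI(r))\le\exp(-c''M\ell).$$
There are $O(\ell)$ steps and $O(1)$ possible values of $\tau_0$. So at most $n^C$ triples $(N_k,\tau,r)$ can occur, with $C$ independent of $M$. A union bound with $M$ large finishes the proof. □

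**Proof of Theorem 4.7.** Translate so that $S_{\mathbb R}$ is centred at $0$, and write $\varepsilon=\varepsilon_n$, $\delta=\delta_n$. Let $\psi$ be an even Schwartz function with $\psi(0)=1$, whose Fourier transform is nonnegative and supported in $[-1/(j\rho),1/(j\rho)]$. Then $|\psi|\le1$.

Let $c_1>0$ be a small constant and assume $c_0\le2^{-j}c_1$. The constant $\lambda>0$ will be chosen small afterwards. For $0\le a\le\lambda\varepsilon$, put
$$u_a(y)=y-a\psi(y/\delta),\qquad F_a(y)=\theta+c_1\operatorname{sign}(u_a(y))\,|u_a(y)|^j\qquad(y\in S_{\mathbb R}).$$
Spread the remaining left and right masses uniformly over the two unit intervals adjacent to $S_{\mathbb R}$. For small $c_1$, these masses are bounded below.

*Shape and smoothness.* Since $a/\delta\le\lambda$, we have $u_a'\in[1/2,3/2]$. Thus $F_a$ is a distribution function, and its $\theta$-quantile is the zero $t_a\in[2a/3,2a]$ of $u_a$.

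For odd $j$, the first $j-1$ derivatives of $F_a$ vanish at $t_a$. On $S_{\mathbb R}$,
$$F_a(y)-F_0(y)=c_1\sum_{l=1}^j\binom jl(-a)^l\delta^{j-l}\psi_l(y/\delta),\qquad\psi_l(v)=v^{j-l}\psi(v)^l .$$
The derivatives of this difference up to order $j$ are $O(a/\delta)=O(\lambda)$. For $s<\infty$, its Hölder norm of order $j+s$ is $O(a\delta^{-s-1})=O(\lambda)$. For $s=\infty$, we use $|\psi_l(\zeta)|\le Ce^{|\operatorname{Im}\zeta|/\rho}$. The difference is then at most $Cae^{1/\delta}=O(\lambda)$ on the complex $\rho$-neighbourhood of $S_{\mathbb R}$. So $F_a$ satisfies (H3) when $c_1$ and $\lambda$ are small.

For real $j>1$, the density on $S_{\mathbb R}$ is $f_a(y)=|y-t_a|^{j-1}g_a(y)$, where
$$g_a(y)=c_1j\,u_a'(y)\Big(\int_0^1u_a'(t_a+v(y-t_a))\,dv\Big)^{j-1}.$$
As a function of $y/\delta$, $g_a-c_1j$ is $O(a/\delta)$, and so is each of its derivatives. Its Hölder norm of order $s$ is therefore $O(\lambda)$, and (H4) holds.

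In all cases $|\partial_aF_a(y)|\le Cj|u_a(y)|^{j-1}|\psi(y/\delta)|\le C\delta^{j-1}$ on $S_{\mathbb R}$. Hence
$$\|F_a-F_{a'}\|_\infty\le C\delta^{j-1}|a-a'|.\tag{13}$$

*Information.* We show that the Kullback divergence satisfies
$$\mathrm{KL}(F_a,F_0)\le C\lambda I(\varepsilon).\tag{14}$$
It is the integral of $f_a\ln(f_a/f_0)-f_a+f_0$, which is at most $(f_a-f_0)^2/f_0$. For $j=1$ this gives $Ca^2$ directly, so let $j>1$.

- Outside $S_{\mathbb R}$, the contribution is at most $Ca^2\delta^{2j-2}$, by (13).
- On $|y|\le2a$, we have $f_a+f_0\le Ca^{j-1}$ and $f_a/f_0\le C(a/|y|)^{j-1}$. The logarithm is integrable, so the contribution is at most $Ca^j$.
- On the rest of $S_{\mathbb R}$, $|u_a(y)|\asymp|y|$, and
$$\frac{(f_a-f_0)^2}{f_0}\le Ca^2|y|^{j-3}\big\{\psi(y/\delta)^2+(y/\delta)^2\psi'(y/\delta)^2\big\}.$$
The contribution is at most $Ca^2\int_a^{2\delta}v^{j-3}dv$.

This last quantity also dominates the first two contributions. Finally,
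$$a^2\int_a^{\varepsilon}v^{j-3}dv\le a\int_0^\varepsilon v^{j-2}dv\le C\lambda\varepsilon^j,\qquad a^2\int_\varepsilon^{2\delta}v^{j-3}dv\le C\lambda^2I(\varepsilon).$$
Since $\varepsilon^j\le I(\varepsilon)$, (14) follows.

*Testing.* By (2) and $I(\varepsilon_n)\ge h_n^{2b}$, we have $\phi(h_n)h_n^{2b}\le\ell/n$. With $\phi(h)\le Ch^\gamma$, this gives
$$\ln(1/\phi(h_n))\ge c\,\ell.\tag{15}$$
For $x_i\in S_{\mathcal F}$ and a radius $h'\in\{h_n,h_n/\kappa\}$, consider the model
$$F^x=F_{a_i(x)},\qquad a_i(x)=\lambda\varepsilon\big(1-(d(x,x_i)/h')^b\big)_+ .$$
It satisfies (H2) for small $\lambda$, by (13), $h_n^b=\varepsilon\delta^{j-1}$ and the triangle inequality for $d^b$. Its quantile is at least $2\lambda\varepsilon/3$ at $x_i$, and is zero where $d(x,x_i)\ge h'$. By (H1), (14) and (2), the divergence of its sample law from that of the model $F^x\equiv F_0$ is at most
$$C\lambda\,n\phi(h')I(\varepsilon)=C\lambda\,\ell\,\phi(h')/\phi(h_n).\tag{16}$$

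Under (H5a), take $h'=h_n$ and a maximal set $x_1,\dots,x_Q$ in $S_{\mathcal F}$ with mutual distances greater than $h_n$. The balls of radius $h_n$ around these points cover $S_{\mathcal F}$, so $Q\ge c/\phi(h_n)$. By (15), $\ln Q\ge c\ell$. For small $\lambda$, (16) is at most $(\ln Q)/10$. By Fano's inequality [20], any test between the $Q$ models has average error probability at least $1-1/10-\ln2/\ln Q\ge1/4$.

Under (H5b), take $h'=h_n/\kappa$ and a single point $x_1$. By (15), the quantity (16) is at most $C\lambda\le1/2$. Pinsker's inequality shows that any test between this model and $F^x\equiv F_0$ has average error probability at least $1/4$.

In both cases the quantile functions of distinct models are at uniform distance at least $2\lambda\varepsilon/3$. This proves (5). □

**Proof of Theorem 4.8.** (i) On $S_{\mathbb R}$, use instead $F_a(y)=\theta+c_1y^j-a$ with $0\le a\le\lambda\Delta_n$, extended as before. These functions satisfy (H3a) for any given $s$ when $c_1$ is small. The quantile is $t_a=(a/c_1)^{1/j}$. Condition (6) holds for $c_0'\le2^{1-j}c_1$, because $|y^j-t_a^j|\ge2^{1-j}|y-t_a|^j$.

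Only the two outer masses depend on $a$. Hence $\mathrm{KL}(F_a,F_0)\le Ca^2$ and $\|F_a-F_{a'}\|_\infty=|a-a'|$. The testing argument above applies with $\Delta_n$, $\Delta_n^{1/b}$ and $\Delta_n^2$ in place of $\varepsilon_n$, $h_n$ and $I(\varepsilon_n)$. The separation is now $c\Delta_n^{1/j}$.

(ii) Let $k$ minimize $\omega_k=LR_k^b+C_0(\sqrt{\ell/k}+\ell/k)$. On $\Omega_n$,
$$\|\hat F_k-F^x\|_\infty\le\omega_k\le C\Delta_n .$$
The interval between the quantiles of $\hat F_k$ at levels $\theta\pm\omega_k$ therefore contains $t$. Under (6) it has length at most $C\Delta_n^{1/j}$. Project $\hat t(x)$ onto this interval. The projection cannot increase the distance to $t$, so both bounds hold. □

**Proof of Corollary 5.1.** We have $n\phi(h_n)h_n^{2b}\le\ell$, so $h_n^b=\varepsilon_n\delta_n^{j-1}\le\Delta_n$. If $\varepsilon_n\le M\Delta_n$ along a subsequence, (2) gives $\ell\le M^2\delta_n^{j-2}\ell$. This is impossible because $\delta_n\to0$. The two upper bounds follow from $\varepsilon_n\delta_n^{j-1}\le\Delta_n$, using $\varepsilon_n\ge\Delta_n$ when $s=\infty$. □

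**Proof of Corollaries 5.2 and 5.3.** For $\phi(h)=h^\nu$, equation (2) reads $(\varepsilon_n\delta_n^{j-1})^qI(\varepsilon_n)=\ell/n$, and $\ln(1/\varepsilon_n)\asymp\ell$. Solving it gives the four rates. Each exponent exceeds $1/(j(2+q))$ by direct comparison.

If $\ln(1/\phi(h))\asymp h^{-\alpha}$, then $\phi(h/\kappa)\le\phi(h)^2$ for a large $\kappa$ and small $h$, which gives (H5b). Since $h_n^{2b}\le I(\varepsilon_n)\le1$, equation (2) gives $h_n\asymp\ell^{-1/\alpha}$. It remains to solve $\varepsilon_n\delta_n^{j-1}=h_n^b$. □
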